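# Cascading Bandits with Frequency Control: The Minimax Price of Delay and of the Re-targeting Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cao, Zhang and Qi introduced a cascading bandit in which each of $T$ users receives up to $M$ of $N$ messages, spread over a window of length $D$. The sending frequency affects abandonment, and responses are delayed by at most $\tau$. They obtained regret $O((N+M^2)\sqrt{T\log T}+N\tau)$, with $D$ absorbed into the constants. We give a polynomial-time algorithm with regret
$$O\big(\sqrt{NT}+\tau\log(2M)+(N\log^4T)^{1/3}D^{2/3}+N\log^4T\big),$$
where the constant is absolute. The leading term contains neither $M$ nor a logarithm, and the delay is not multiplied by $N$. For $M\ge3$ and $T\ge D$, we prove a lower bound of order $\min\{T,\sqrt{NT}+\tau+N^{1/3}D^{2/3}\}$. This determines the minimax regret in that range up to logarithmic factors, and up to a constant for long horizons.

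## 1 Background

### 1.1 Introduction

A marketing platform that contacts a user several times has to decide what to send and how often. Wang et al. [1] model this as a cascading bandit with unequal rewards, frequency-dependent abandonment and delayed responses. Their main result, Theorem 3.4, bounds the regret of a UCB algorithm by
$$C_1(N+M^2)\sqrt{T\log T}+C_2N\tau .$$

The agent in this model waits for two reasons. A response can take $\tau$ steps, and a message near the end of a list is not sent until almost $D$ steps after the user arrives. The first wait cannot be avoided. The second can be shortened by moving a message forward, at some loss of reward. We show that the two waits have different prices.

We make three contributions.

1. We obtain the leading term $\sqrt{NT}$, without logarithms, while learning both the content and the frequency.
2. The same algorithm reduces the delay term from $N\tau$ to $\tau\log(2M)$.
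3. We show that the window costs $N^{1/3}D^{2/3}$, up to logarithms, by proving upper and lower bounds.

Section 2 sets out the model and an offline problem. Section 3 presents the algorithm and its regret bound, Section 4 the lower bound, and Section 5 the remaining gaps. Complete proofs are in the supplementary material.

### 1.2 Related Work

Cascading bandits were introduced in [2]. With equal rewards, no abandonment and immediate feedback, Vial et al. [3] proved the rate $\tilde\Theta(\sqrt{NT})$ using variance-aware intervals. Liu et al. [4] extended this approach to probabilistically triggered arms. Recent work [5, 6, 7] covers general sequential problems with $n$ independent variables. For example, Hu and Ghuge [5] obtain $O(\sqrt{nT}\log^{3/2}(2nT))$ for strongly monotone problems. These bounds carry logarithmic factors and assume that each interaction is observed before the next begins.

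For ordinary bandits, the delay penalty of [8] is proportional to the number of arms. Lancewicki et al. [9] removed this factor by elimination, and Schlisselberg et al. [10] obtained a dimension-free penalty for linear bandits. Howson et al. [11] give additive penalties for episodic reinforcement learning. Treating a whole list as one delayed action leads to a penalty linear in $D+\tau$. We know of no earlier result identifying the smaller price of the window.

Several of our tools come from earlier work. The offline sorting argument and dynamic program are from [12, 13]. We use the empirical Bernstein inequality of [14]. Narrowing the intervals to remove a logarithm is the idea behind MOSS [15]. Paying a maximal reward for uncertain outcomes resembles R-max [16]. Accounting for pending observations appears in [17], and treating them pessimistically in [9]. Our lower bound combines the change of measure of [18] with the costly-information mechanism of partial monitoring [19].

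## 2 Problem Formulation

There are $N\ge2$ messages. Message $i$ has a known reward $R_i\in[0,1]$ and an unknown attraction probability $v_i$. Let $D$ and $1\le M\le\min\{N,D\}$ be integers.

User $r\in\{1,\dots,T\}$ arrives at time $r$, and the agent then fixes her number of messages $m\le M$. Her $k$-th message is sent at time $r+(k-1)\lfloor D/m\rfloor$. Her messages are distinct, and each may be chosen when it is sent.

The user examines her messages in order. She clicks on message $i$ with probability $v_i$, which pays $R_i$ and ends the interaction. Otherwise she stays with probability $q(m)$ and abandons with probability $1-q(m)$. The function $q$ is unknown and non-increasing, and all these random choices are independent.

As in [1], the response to each examined message (click, stay or abandon) is observed after an independent delay of at most $\tau=\tau_{\max}$, an integer. Thus the response to a message sent at time $t$ can be used by time $t+\tau+1$. The agent knows $T\ge2$, $D$ and $\tau$.

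**Plans and walks.** It is convenient to treat clicks and abandonments alike. Each message $i$ is a *coin* with stopping probability $p_i=v_i$ and reward $R_i$. Each frequency $m$ is a coin $\langle m\rangle$ with stopping probability $1-q(m)$ and reward $0$. There are at most $2N$ coins.

A *plan* $A=(m,\mathbf S)$ consists of a frequency and a list of at most $m$ distinct messages. Its *positions* carry the coins
$$S_1,\langle m\rangle,S_2,\langle m\rangle,\dots$$
A *walk* on $A$ tosses these coins in order until one stops or the positions run out. A subscript $k$ refers to the coin at position $k$. The expected payoff is
$$U(A)=\sum_k\pi_kp_kR_k,\qquad \pi_k=\prod_{k'<k}(1-p_{k'}).$$
A short list is padded at the end with arbitrary unused messages. Padding cannot reduce the payoff, and we ignore its feedback.

Let $A^*$ be an optimal plan and $U^*=U(A^*)$. The regret is
$$Reg(T)=TU^*-E[\text{total reward}].$$
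A user who is still present has given only "stay" responses. The list she would receive along that path is therefore independent of her own coins. Consequently, even with adaptive content, her expected payoff is at most that of the best plan with the same frequency and first message.

**A surrogate payoff.** Suppose each coin $j$ has an interval $[\ell_j,u_j]\subseteq[0,1]$ of width $\beta_j>0$ and is labelled *open* or *closed*. At a position carrying $j$, the *surrogate walk* has three outcomes:

- With probability $\ell_j$, it stops and pays $R_j$.
- With probability $\beta_j$, it ends *undecided*, paying $2$ if $j$ is open and $0$ if $j$ is closed.
- With probability $1-u_j$, it continues.

Put $\tilde\pi_k=\prod_{k'<k}(1-u_{k'})$. The probability of ending undecided at coin $j$ is $x_j(A)=\beta_j\sum_{k\text{ carrying }j}\tilde\pi_k$. The surrogate payoff is
$$\tilde U(A)=U^-(A)+2\sum_{j\text{ open}}x_j(A),\qquad U^-(A)=\sum_k\tilde\pi_k\ell_kR_k. \tag{2.1}$$

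**Theorem 2.1.** *Algorithm 1 maximizes $\tilde U$ in $O(MN(M+\log N))$ arithmetic operations.*

---

**Algorithm 1:** Maximize the surrogate payoff

1. For each $m\le M$, carry out steps 2–4.
2. For every message $i$, set $f_i=(1-u_i)(1-u_{\langle m\rangle})$ and
$$g_i=\ell_iR_i+2\beta_i1(i\text{ open})+2(1-u_i)\beta_{\langle m\rangle}1(\langle m\rangle\text{ open}).$$
3. Number the messages in decreasing order of $g_i/(1-f_i)$.
4. Starting from $F(N+1,\cdot)=F(\cdot,0)=0$, compute
$$F(i,k)=\max\{F(i+1,k),\ g_i+f_iF(i+1,k-1)\}.$$
5. Return the frequency and list attaining the largest $F(1,m)$.

---

## 3 Learning with Delayed Feedback

We assume $N\le T$ in this section, since otherwise every policy has $Reg(T)\le T\le\sqrt{NT}$. The symbol $\lesssim$ hides absolute constants only, and logarithms are natural.

### 3.1 Learning Algorithm

Set
$$L=\lceil10\log T\rceil,\qquad a=\sqrt{T/N},\qquad d=D+\tau+1,$$
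$$B=\lceil(L^2d/N)^{1/3}\rceil,\qquad K=\lceil dL/B\rceil,\qquad d_1=1+\lceil D/B^2+\tau/B\rceil.$$

The algorithm works in *rounds*, each of which produces one walk. Stage 1 has $K$ rounds of $B$ consecutive users each. In Stage 2, each round serves one user. The algorithm ends when the users run out. For the analysis, an unfinished round is completed with fictitious users.

Round $s$ reads exactly the walks of rounds up to $\sigma(s)$, where
$$\sigma(s)=s-d_1\quad(s\le K),\qquad \sigma(s)=\max\{K-d_1,\ s-d\}\quad(s>K).$$

**Spreading a plan.** In Stage 1, the list of a plan $(m,\mathbf S)$ is cut into $B$ consecutive blocks of at most $\lceil m/B\rceil$ messages, some possibly empty. The $b$-th user of the round receives the plan $A^{(b)}$ obtained by moving block $b$ to the front. We keep only each user's responses to her leading block. The round's walk is the concatenation of these responses in block order, up to the first stop.

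**Intervals.** The *level* $n$ of a coin is the largest element of $\{0,L,2L,4L,\dots\}$ not exceeding the number of its tosses read so far. Write $n^+=\max\{L,2n\}$. A coin is tossed at most $MT\le T^2$ times, so it has at most $L$ possible levels.

For $n>0$, let $c$ be the number of stops among the coin's first $n$ tosses, and put
$$\hat p=\frac cn,\qquad \delta=\sqrt{\frac{2\hat p(1-\hat p)L}{n}}+\frac{3L}{n},\qquad \rho=\frac{a^{1/2}c^{1/4}+c/a}{n}.$$
The *wide* interval is $[\hat p-2\delta,\hat p+2\delta]\cap[0,1]$, or $[0,1]$ at level $0$. The *narrow* interval is $[\hat p-\rho,\hat p+\rho]\cap[0,1]$.

A level is *mature* if $n>0$ and $\delta\le\hat p(1-\hat p)/(2L)$. The *working* interval is narrow at mature levels in Stage 2, and wide otherwise.

**Accounts.** Each coin has an account recording the optimism already spent on it. The coin closes when this amount indicates that enough observations are on their way to raise its level.

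---

**Algorithm 2:** Budgeted optimism with spreading

Start all accounts at zero. In round $s=1,2,\dots$:

1. Read the walks up to $\sigma(s)$ and update the levels. Reset the account of each coin whose level changed. If $s=K+1$, reset all accounts.
2. Declare a coin open if its account is below $8(n^+\beta+L)$, where $\beta$ is its working width, and closed otherwise. Give open coins their working intervals and closed coins their wide intervals. This defines $\tilde U_s$ and $U_s^-$.
3. Maximize $\tilde U_s$ by Algorithm 1. Delete the messages at positions with $\tilde\pi_k<1/T$, and call the resulting plan $A_s$.
4. If $s\le K$, spread $A_s$ over the next $B$ users. Record the largest value $\lambda$ of $U_s^-(A_s)$ so far, together with a plan $\hat A$ attaining it.
5. If $s>K$ and $\tilde U_s(A_s)\ge\lambda$, serve $A_s$. If $s>K$ and $\tilde U_s(A_s)<\lambda$, serve $\hat A$ and skip step 6.
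6. Charge $x_j(A_s)$ to the account of every open coin $j$.

---

The next two lemmas show that the algorithm can be executed and that coins do not stay closed for long.

**Lemma 3.1.** *Every walk read by Algorithm 2 is available when it is read. Spreading a plan $A$ produces a walk with the law of a walk on $A$, and*
$$\sum_{b=1}^B\big(U(A)-U(A^{(b)})\big)\le\sum_kp_k .$$

**Lemma 3.2.** *There is an event $G$ with $P(G^c)\lesssim1/T$ on which the following hold.*

*(a) $|\hat p-p|\le\delta$ for every coin at every positive level.*

*(b) At each level, a coin is closed for at most $d_1$ rounds of Stage 1 and at most $d$ rounds of Stage 2.*

### 3.2 Regret Analysis

Three difficulties arise. An optimistic agent can keep paying for the same uncertainty while its responses are pending. It does not know which of the pending messages will be examined. It also commits to a frequency before it learns about the end of the list. The accounts address the first difficulty, the undecided outcome the second, and spreading the third.

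Let $w_j$ be the expected number of tosses of coin $j$ in a walk on $A^*$, and let $o$ be the frequency coin of $A^*$. From now on, $i$ ranges over messages and $j$ over all coins. A walk stops at most once and contains at most $M$ messages, so
$$\sum_jw_jp_j\le1,\qquad \sum_iw_i\le M,\qquad w_o\le M. \tag{3.1}$$
Define $\eta_j(0)=1$ and, for $n>0$,
$$\eta_j(n)=\min\Big\{1,\sqrt{p_j(1-p_j)L/n}+L/n\Big\}.$$
Put $\xi_i(n)=\min\{p_i,\eta_i(n)\}$ and $\Phi_s=\sum_iw_i\xi_i$, evaluated at the levels of round $s$. Then $\Phi_s\in[0,1]$, and $\Phi_s$ is non-increasing in $s$. Let $e_j$ be the distance from $p_j$ to the interval in use.

Lemma 3.3 compares the surrogate and true payoffs. Lemmas 3.4 and 3.5 treat the two stages.

**Lemma 3.3.** *In each round, every plan $A$ satisfies*
$$U_s^-(A)\le U(A)+\sum_jx_j(A)e_j/\beta_j. \tag{3.2}$$
*On $G$, we also have*
$$U^*-\tilde U_s(A_s)\le\frac2T-\frac12\sum_{\substack{i\text{ open,}\\ \text{wide}}}w_i\xi_i+2\sum_jw_je_j+64\sum_{i\text{ closed}}w_i\xi_i+64w_o\eta_o1(o\text{ closed}). \tag{3.3}$$

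**Lemma 3.4.** *Let $Q=\sqrt{NKL}+NL^2+d_1\log(2M)$. On $G$, every round of Stage 1 satisfies $U_s^-(A_s)\le U(A_s)$, and*
$$\sum_{s\in\text{Stage 1}}\big(U^*-U^-_s(A_s)+\Phi_s\big)\lesssim Q.$$

**Lemma 3.5.** *Let $A'_s$ be the plan served in round $s$ of Stage 2. Then*
$$E\Big[1(G)\sum_{s\in\text{Stage 2}}\big(U^*-U(A'_s)\big)\Big]\lesssim\sqrt{NT}+NL^3+\frac{dLQ}{K}.$$

**Theorem 3.6** (Regret of Algorithm 2)**.** *There is an absolute constant $C$ such that, on every instance,*
$$Reg(T)\le C\Big(\sqrt{NT}+\tau\log(2M)+(N\log^4T)^{1/3}D^{2/3}+N\log^4T\Big).$$

**Proof outline.** By Lemmas 3.1 and 3.4, Stage 1 costs $O(BQ+KL)$. It reduces the uncertainty along the optimal list to $O(Q/K)$. Each wait of length $d$ in Stage 2 is discounted by this factor, which gives Lemma 3.5. The choices of $B$ and $K$ balance the two stages. $\square$

With $D$ treated as a constant, as in [1], each term of Theorem 3.6 is at most a constant multiple of their bound. The leading term improves from $(N+M^2)\sqrt{T\log T}$ to $\sqrt{NT}$. The $\Omega(\sqrt{NMT})$ bound quoted in [1] concerns semi-bandits whose payoffs range up to $M$, so it does not apply here.

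## 4 Lower Bound

The following result holds for all policies, including those that revise a user's content after her arrival.

**Theorem 4.1.** *Suppose $3\le M\le\min\{N,D\}$. For every policy there is an instance, with all rewards equal to $1$, on which*
$$Reg(T)\gtrsim\min\Big\{T,\ \sqrt{NT}+\tau+N^{1/3}\min\{D,T\}^{2/3}\Big\}.$$

**Proof outline.** The first two terms already arise when $q\equiv0$. For the third, we make the choice between two and three messages depend on whether a good third message exists. During the first third of the window, a candidate can be tested only by sending it first, and each test costs a constant. $\square$

**Corollary 4.2.** *Suppose $3\le M\le\min\{N,D\}$ and $D\le T$, and let*
$$\Psi=\min\{T,\ \sqrt{NT}+\tau+N^{1/3}D^{2/3}\}.$$
*The minimax regret is $\Omega(\Psi)$ and $O(\Psi\log^2T)$. It is $\Theta(\sqrt{NT})$ whenever the first term in Theorem 3.6 is the largest.*

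**Proof.** Combine Theorems 3.6 and 4.1 with $Reg(T)\le T$ and $\min\{T,N\log^4T\}\le\sqrt{NT}\log^2T$. $\square$

Taking $N=M=3$, $\tau=0$ and $D=T$ gives regret $\Omega(T^{2/3})$. Hence no bound of the form in [1] can hold with constants independent of $D$. Algorithm 2 fixes each list on arrival, so in the range of Corollary 4.2, adaptive content improves the worst-case regret by at most logarithmic factors.

## 5 Conclusion

For $M\ge3$ and horizons of at least one window, we have determined the minimax regret of cascading bandits with frequency control up to logarithmic factors. For long horizons the rate is exact up to a constant. Response delay costs order $\tau$, whereas the window costs order $N^{1/3}D^{2/3}$.

We have not determined whether the logarithms in the additive terms are necessary, and our bounds need not match when $T<D$. The contextual version of the model also remains open.

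## References

[1] D. Wang, J. Cao, Y. Zhang, W. Qi. Cascading bandits: Optimizing recommendation frequency in delayed feedback environments. NeurIPS, 2023.

[2] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[3] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.

[4] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[5] T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

[6] Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

[7] T. Harada, Y. Kawase, H. Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

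[8] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[9] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.

[10] O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

[11] B. Howson, C. Pike-Burke, S. Filippi. Optimism and delays in episodic reinforcement learning. AISTATS, 2023.

[12] D. Kempe, M. Mahdian. A cascade model for externalities in sponsored search. WINE, 2008.

[13] G. Aggarwal, J. Feldman, S. Muthukrishnan, M. Pál. Sponsored search auctions with Markovian users. WINE, 2008.

[14] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

[15] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

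[16] R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

[17] T. Desautels, A. Krause, J. Burdick. Parallelizing exploration–exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[19] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.

---

# Supplementary Material

## 1 Notations

- $i,j,k,s$: a message, a coin, a position and a round.
- $U,\tilde U,U^-$: the true payoff, the surrogate payoff, and the surrogate payoff without bonuses.
- $\pi_k,\tilde\pi_k$: the true and surrogate probabilities of reaching position $k$.
- $[\ell_j,u_j],\beta_j,e_j$: the interval in use, its width, and its distance from $p_j$.
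- $x_j$: the probability that the surrogate walk ends undecided at coin $j$.
- $n,c,\delta,\rho$: a level, its number of stops, and its two radii.
- $w_j,o$: the expected toss counts and the frequency coin of $A^*$.
- $\eta_j,\xi_i,\Phi_s$: the uncertainty measures of Section 3.2.

## 2 Proofs

### Proof of Theorem 2.1

For fixed $m$, the surrogate payoff of a list is $\sum_hg_{S_h}\prod_{h'<h}f_{S_{h'}}$. Each $f_i<1$, because $u_i>0$. For adjacent messages $i$ and $i'$, placing $i$ first is at least as good whenever
$$g_i+f_ig_{i'}\ge g_{i'}+f_{i'}g_i,$$
which is equivalent to $g_i/(1-f_i)\ge g_{i'}/(1-f_{i'})$. So some optimal list is a subsequence of the sorted order.

By backward induction, $F(i,k)$ is the best payoff of a subsequence of $i,\dots,N$ with at most $k$ messages. Each frequency requires $O(N\log N+NM)$ operations. $\square$

### Proof of Lemma 3.1

A leading block is sent within $(\lceil m/B\rceil-1)\lfloor D/m\rfloor\le D/B$ steps of the user's arrival. The walk of a round $s\le K$ is therefore usable by time $sB+D/B+\tau+1$. If $s+d_1\le K$, round $s+d_1$ begins at time $sB+(d_1-1)B+1$, which is no earlier.

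In either stage, a walk is usable $d$ steps after the last arrival of its round. Each round lasts at least one step, so the walks read in Stage 2 are also available.

The responses to the leading blocks are independent walks on those blocks, all with the same frequency. Their concatenation up to the first stop is thus a walk on $A$.

Finally, attach an independent outcome to each position of $A$, and use the same outcomes for $A^{(b)}$. The two payoffs agree unless block $b$ contains a stop. Hence $U(A)-U(A^{(b)})\le\sum_{k\in\text{block }b}p_k$. Summing over $b$ finishes the proof. $\square$

The algorithm depends only on the walks. By Lemma 3.1, we may therefore generate them by reading, in round order, from one infinite i.i.d. Bernoulli$(p_j)$ sequence for each coin $j$. We use this representation below.

Step 3 removes a suffix that the surrogate walk reaches with probability below $1/T$. The last remaining message is reached with probability at least $1/T$, so the values $u_k$ preceding it sum to at most $\log T$. Thus
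$$\tilde U_s(A_s)\ge\max_A\tilde U_s(A)-\frac2T,\qquad \sum_{k\text{ in }A_s}u_k\le\log T+2\le L. \tag{1}$$

### Proof of Lemma 3.2

**Part (a).** Theorem 1 of [14] states the following. For $n$ i.i.d. variables in $[0,1]$ with empirical variance $\hat V$, the empirical mean is within $\sqrt{2\hat VL/n}+3L/n$ of the true mean with probability at least $1-3e^{-L}$. Here $\hat V=\hat p(1-\hat p)$. A union bound over coins and levels shows that (a) fails with probability at most $6NLe^{-L}$.

**Part (b).** Let $\mathcal F_{s-1}$ be generated by all walks before round $s$, whether or not they have been read. Call round $s$ *valid* if $|\hat p-p|\le\delta$ at all positive levels in use. Validity is $\mathcal F_{s-1}$-measurable.

In a valid round, a wide interval satisfies $1-p\ge1-u$. A narrow interval is used only at a mature level, where
$$1-p\ge1-\hat p-\delta\ge(1-\hat p)\Big(1-\frac{\hat p}{2L}\Big)\ge(1-u)\Big(1-\frac u{2L}\Big).$$
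Multiplying along $A_s$ and using (1), we get $\pi_k\ge\tilde\pi_k/2$ at every position.

Suppose a valid round charges coin $j$, whose width is $\beta$. Let $\nu_s$ be the number of tosses of $j$ in that round's walk. Put $Y_s=\min\{1,\beta\nu_s\}$ and $h=\lfloor1/\beta\rfloor$. An undecided ending at $j$ either occurs at one of its first $h$ positions or requires reaching its $(h+1)$-st position. Therefore
$$x_j(A_s)\le2\beta E[\min\{\nu_s,h\}\mid\mathcal F_{s-1}]+2P(\nu_s>h\mid\mathcal F_{s-1})\le4E[Y_s\mid\mathcal F_{s-1}].$$

For $Y\in[0,1]$ we have $Ee^{-Y}\le e^{-EY/2}$. Fix a coin $j$, a level $n$ and a stage. Summing over the valid rounds that charge this account, the process
$$\exp\Big(\sum_s\big(x_j(A_s)/8-Y_s\big)\Big)$$
is a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-L}$, all partial sums satisfy
$$\beta\sum_s\nu_s\ge\sum_sY_s\ge\frac18\sum_sx_j(A_s)-L. \tag{2}$$
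Here $\beta$ is the same in all these rounds.

Let $G$ be the event that (a) holds and that (2) holds for every coin, level and stage. Then $P(G^c)\le10NLe^{-L}\lesssim1/T$.

On $G$, all rounds are valid. Suppose $j$ is closed at level $n$ in round $s$. Its account is at least $8(n^+\beta+L)$, so by (2) the walks before round $s$ contain at least $n^+$ tosses of $j$. If the stage has not ended, these walks are read within $d_1$ rounds in Stage 1, or $d$ rounds in Stage 2. The level then increases. $\square$

### Estimates on the event $G$

At a positive level, $|\hat p(1-\hat p)-p(1-p)|\le\delta$. Hence
$$\delta\le\sqrt{\frac{2p(1-p)L}n}+\frac\delta2+\frac{4L}n,\qquad \sqrt{\frac{p(1-p)L}n}+\frac Ln\le\delta+\sqrt{\frac{\delta L}n}\le2\delta.$$
A wide interval has $\beta\le\min\{1,4\delta\}$ and $p-\ell\ge\min\{p,\delta\}$. So every wide interval, including the one at level $0$, satisfies
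$$e=0,\qquad\beta\le32\eta(n),\qquad p-\ell\ge\tfrac12\min\{p,\eta(n)\}. \tag{3}$$

Also, $p\le\hat p+\delta$ implies $np\le2c+4L$. Each walk contains at most one stop, so the levels $n_j$ used in round $s$ satisfy
$$\sum_jn_jp_j\le2s+8NL. \tag{4}$$

A single charge is at most $1$, and $n^+\le2n+L$. For each coin, level and stage, it follows that
$$\text{total charge}\le8(n^+\beta+L)+1\lesssim n\beta+L, \tag{5}$$
where $\beta$ is the working width.

### Proof of Lemma 3.3

Let $V_k\in[0,1]$ be the true payoff of $A$ starting from position $k$. Telescoping $\tilde\pi_kV_k$ gives
$$U_s^-(A)-U(A)=\sum_k\tilde\pi_k\big[(\ell_k-p_k)R_k+(p_k-u_k)V_{k+1}\big].$$
At most one term in each bracket is positive, and that term is at most $e_k$. This proves (3.2).

For (3.3), form a plan $A'$ from $A^*$ by deleting each closed message with $p_i\le\eta_i$, together with the frequency position following it. Index positions as in $A^*$. Let $W_k\in[0,2]$ be the surrogate payoff of the retained positions from $k$ onward. Telescoping $\pi_kW_k$, with the true probabilities $\pi_k$ of $A^*$, gives
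$$\tilde U_s(A')-U^*=\sum_k\pi_k\Delta_k,\qquad\Delta_k=W_k-p_kR_k-(1-p_k)W_{k+1}.$$
There are four kinds of position.

- **A deleted message.** Here $W_k=W_{k+1}$, so $\Delta_k\ge-p_k=-\xi_k$.
- **A deleted frequency position.** Here $\Delta_k=p_kW_{k+1}\ge0$.
- **A retained closed coin.** By (3),
$$\Delta_k=(\ell_k-p_k)R_k+(p_k-u_k)W_{k+1}\ge-2\beta_k\ge-64\eta_k.$$
For a retained closed message, $\eta_k=\xi_k$.
- **A retained open coin.** Here
$$\Delta_k=(p_k-\ell_k)(2-R_k)+(u_k-p_k)(2-W_{k+1})\ge-2e_k.$$
For a message with a wide interval, (3) gives the stronger bound $\Delta_k\ge p_k-\ell_k\ge\xi_k/2$.

Summing with weights $\pi_k$ and applying (1) proves (3.3). $\square$

### Proof of Lemma 3.4

All intervals in Stage 1 are wide, so all $e_j$ vanish. By (3.2), $U_s^-(A_s)\le U(A_s)$.

Add $\Phi_s/2$ to both sides of (3.3). The left side is then at most $3/2$, so we may truncate the last term on the right. Using (2.1), we obtain
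$$U^*-U_s^-(A_s)+\frac{\Phi_s}2\le\frac2T+2\sum_{j\text{ open}}x_j(A_s)+65\sum_{i\text{ closed}}w_i\xi_i+64\min\{1,w_o\eta_o\}1(o\text{ closed}).$$
There are at most $T$ rounds, so the first term sums to at most $2$. We bound the other three in turn.

**Charges.** By (3) and (5), coin $j$ is charged $O(\sqrt{np_jL}+L)$ at level $n$. Let $n_j$ be its last level in Stage 1. Geometric summation, Cauchy–Schwarz and (4) bound the total charge by a constant times
$$\sum_j\big(\sqrt{n_jp_jL}+L^2\big)\lesssim\sqrt{NKL}+NL^2.$$

**Closed messages.** At level $n=2^hL$, we have $\xi_i(n)\le\min\{p_i,\sqrt{p_i2^{-h}}+2^{-h}\}$. Splitting the sum at $2^h=1/p_i$ gives
$$\sum_n\xi_i(n)\lesssim p_i\log(e/p_i),$$
where the right side is read as $0$ if $p_i=0$.

The function $p\log(e/p)$ increases on $[0,1]$, so it is at most $(p+1/M)\log(eM)$. By (3.1) and Lemma 3.2(b), closed messages contribute $O(d_1\log(2M))$.

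**The closed frequency coin.** By (3.1),
$$w_o\eta_o(2^hL)\le\sqrt{M2^{-h}}+M2^{-h}.$$
Hence $\sum_n\min\{1,w_o\eta_o(n)\}\lesssim\log(2M)$. By Lemma 3.2(b), this term also contributes $O(d_1\log(2M))$.

Both $U^*-U_s^-(A_s)$ and $\Phi_s$ are nonnegative, so the lemma follows. $\square$

### Proof of Lemma 3.5

If Stage 2 takes place, Stage 1 had $K$ rounds. On $G$, Lemma 3.4 and the monotonicity of $\Phi_s$ give
$$\lambda\le U(\hat A),\qquad U^*-\lambda\lesssim Q/K,\qquad\Phi_K\lesssim Q/K. \tag{6}$$

Let $x_{s,j}$ be the amount charged to coin $j$ in round $s$, or $0$ if there is no charge. On $G$, closed coins have $e_j=0$. In both cases of step 5, equations (2.1), (3.2) and (6) yield
$$U^*-U(A_s')\le\Big(U^*-\max\{\lambda,\tilde U_s(A_s)\}\Big)+\sum_jx_{s,j}\Big(2+\frac{e_j}{\beta_j}\Big). \tag{7}$$

**Errors of the narrow intervals.** Put $\theta(y)=\frac12(a^{1/2}y^{1/4}+y/a)$. For each coin $j$ and level $n$ with $y=np_j\ge1$, define
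$$Z_{j,n}=\big(|c-y|-\theta(y)\big)_+ .$$
This variable is defined from the coin's infinite sequence, whether or not the level is reached. Sums of $Z_{j,n}$ run over these levels only.

The binomial fourth moment satisfies $E(c-y)^4\le3y^2+y\le4y^2$. With $z=y/a^2$, it follows that
$$EZ_{j,n}\le\frac{4y^2}{\theta(y)^3}=\frac{32az^2}{(z^{1/4}+z)^3}\le32a\min\{z^{5/4},z^{-1}\}.$$
Since $z$ doubles from one level to the next,
$$\sum_nEZ_{j,n}\lesssim a,\qquad \sum_n\frac{EZ_{j,n}}n\lesssim\frac{p_j}a\sum_n\min\{z^{1/4},z^{-2}\}\lesssim\frac{p_j}a. \tag{8}$$

At a mature level, $3L/n\le\delta\le\hat p/(2L)$. On $G$ this gives $c\ge6L^2$ and $c/2\le y\le2c$. In particular $y\ge1$. Since $n\rho=2\theta(c)\ge\sqrt c$, the narrow interval satisfies
$$\theta(y)\le n\rho\le4\theta(y),\qquad ne_j\le Z_{j,n},\qquad n\beta_j\ge\min\{n,n\rho\}\ge\sqrt c\ge L. \tag{9}$$

**The second term of (7).** At a positive level that is not mature, $\hat p(1-\hat p)<2L\delta$. Therefore
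$$\delta\le\sqrt{4L^2\delta/n}+3L/n\le\delta/2+(2L^2+3L)/n,$$
and so $n\beta\lesssim L^2$. On $G$ we have $e_j=0$ at these levels and at level $0$. By (5), together they contribute $O(NL^3)$.

At a mature level, (5) and (9) bound the total charge by $O(n\beta_j)$. That level therefore contributes at most a constant times
$$n\beta_j+ne_j\lesssim\theta(np_j)+Z_{j,n}.$$
Let $n_j$ be the final level of coin $j$. The $\theta$ terms sum geometrically to
$$O(\theta(n_jp_j))=O(a+n_jp_j/a).$$
Now use (4), (8), $a\ge1$ and $Z_{j,n}\ge0$. The expected contribution of all mature levels on $G$ is at most a constant times
$$Na+\frac{T+NL}a\lesssim\sqrt{NT}+NL.$$

**The first term of (7).** By Lemma 3.2(b), coin $o$ is closed in at most $dL$ rounds. By (6), each of these rounds contributes $O(Q/K)$.

In every other round, (3.3) bounds the term by
$$\frac2T+64\sum_{i\text{ closed}}w_i\xi_i+2\sum_jw_je_j.$$
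Each message is closed in at most $dL$ rounds, and its $\xi_i$ never exceeds its value in round $K$. The middle term therefore sums to at most $64dL\Phi_K\lesssim dLQ/K$.

On $G$, (3) and (9) give $e_j\le\sum_nZ_{j,n}/n$ in every round. By (8) and (3.1), the expected sum of the last term on $G$ is at most a constant times
$$\frac Ta\sum_jw_jp_j\le\sqrt{NT}.$$
Adding these contributions proves the lemma. $\square$

### Proof of Theorem 3.6

Each user's plan is fixed before her coins are tossed. The regret is therefore at most the expected sum of $U^*-U(\text{her plan})$ over the users. These terms lie in $[0,1]$, so $G^c$ contributes $O(1)$.

On $G$, each plan $A_s$ of Stage 1 has $\sum_kp_k\le\sum_ku_k\le L$ by (1). Lemmas 3.1 and 3.4 bound the cost of Stage 1 by $O(BQ+KL)$. Since $dL/K\le B$, Lemma 3.5 gives
$$Reg(T)\lesssim\sqrt{NT}+NL^3+BQ+KL.$$

We have $K\le dL/B+1$, $Bd_1\le2B+D/B+\tau$ and $\log(2M)\le L$. Therefore
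$$BQ+KL\lesssim L\sqrt{NdB}+BNL^2+\frac{dL^2}B+\tau\log(2M).$$
Write $\Lambda=NL^4$, and substitute $(L^2d/N)^{1/3}\le B\le(L^2d/N)^{1/3}+1$. The first three terms are at most a constant times
$$\Lambda^{1/3}d^{2/3}+\Lambda^{1/2}d^{1/2}+\Lambda^{2/3}d^{1/3}+\Lambda\lesssim\Lambda^{1/3}d^{2/3}+\Lambda.$$
Finally,
$$\Lambda^{1/3}d^{2/3}\le\Lambda^{1/3}D^{2/3}+\Lambda^{1/3}(\tau+1)^{2/3}\le\Lambda^{1/3}D^{2/3}+\Lambda+\tau+1.$$
As $L\lesssim\log T$, this is the stated bound. $\square$

### Proof of Theorem 4.1

All rewards equal $1$. By the observation in Section 2, each user's expected regret is nonnegative. It is also at least the gap of the best plan having her frequency and first message.

We use one change-of-measure inequality twice. Suppose instances $P_0$ and $P_i$ differ only in that $v_i$ changes from $1/4$ to $1/4+\varepsilon$, where $\varepsilon\le1/4$. Suppose also that only first messages can be examined up to time $H$. Let $N_i$ count the users among the first $H$ whose first message is $i$.

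We have $\mathrm{kl}(1/4,1/4+\varepsilon)\le6\varepsilon^2$. The chain rule for relative entropy and Pinsker's inequality then give
$$|E_iF-E_0F|\le\sqrt{3\varepsilon^2E_0N_i} \tag{10}$$
for every $F\in[0,1]$ determined by the decisions up to time $H$.

**The horizon term.** Take $q\equiv0$, $H=T$ and $\varepsilon=\frac18\min\{1,\sqrt{N/T}\}$. Under $P_0$, let every attraction probability be $1/4$. By (10) and concavity,
$$\frac1N\sum_i\frac{E_iN_i}T\le\frac1N+\sqrt{\frac{3\varepsilon^2T}N}\le\frac34 .$$
Some $P_i$ therefore has
$$Reg(T)\ge\varepsilon T/4\gtrsim\min\{T,\sqrt{NT}\}. \tag{11}$$

**The delay term.** Take $q\equiv0$ and let every delay equal $\tau$. One of the first two messages has attraction probability $1$, and all other messages have attraction probability $0$. The first $\min\{T,\tau\}$ users are served without feedback. On one of these two instances,
$$Reg(T)\ge\tfrac12\min\{T,\tau\}. \tag{12}$$

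**The window term.** Set
$$H=\min\{T,\lfloor D/3\rfloor\},\qquad N'=N-2,\qquad \varepsilon=\tfrac14\min\{1,(N'/H)^{1/3}\}.$$
Use the non-increasing staying probabilities
$$q(1)=1,\qquad q(2)=\frac9{16}+\frac\varepsilon8,\qquad q(3)=\frac12,\qquad q(m)=0\quad(m\ge4).$$
Under $P_0$, let $v_1=v_2=1/2$, and let the other $N'$ messages, the *candidates*, have attraction probability $1/4$. Under $P_i$, raise candidate $i$ to $1/4+\varepsilon$.

No user with $m\le3$ receives a second message by time $H$, and no user with $m\ge4$ ever examines one. So (10) applies. The best payoffs at each frequency are as follows.

| | $m=2$ | $m=3$ | other $m$ |
|---|---|---|---|
| $P_0$ | $\frac{41}{64}+\frac{\varepsilon}{32}$ | $\frac{41}{64}$ | $\frac12$ |
| $P_i$ | $\frac{41}{64}+\frac{\varepsilon}{32}$ | $\frac{41}{64}+\frac{\varepsilon}{16}$ | $\frac12$ |

Under $P_0$, a plan starting with a candidate pays at most
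$$\frac14+\frac34\max\Big\{\frac{q(2)}2,\ \frac12\cdot\frac58\Big\}=\frac{31}{64},$$
and so loses at least $1/8$. We distinguish two cases.

If $E_0N_i\ge1/(12\varepsilon^2)$ for every candidate, the regret under $P_0$ is at least $N'/(96\varepsilon^2)\ge\varepsilon H/96$.

Otherwise, choose a candidate $i$ with $E_0N_i<1/(12\varepsilon^2)$. Let $F$ be the fraction of the first $H$ users who are assigned $m=2$. By the table and (10), the regrets under $P_0$ and $P_i$ sum to at least
$$\frac{\varepsilon H}{32}\big(1-E_0F+E_iF\big)\ge\frac{\varepsilon H}{64}.$$

In both cases, since $N'\ge N/3$, some instance has
$$Reg(T)\ge\varepsilon H/128\gtrsim\min\{H,N^{1/3}H^{2/3}\}. \tag{13}$$

If $H\ge N$, the minimum in (13) is $N^{1/3}H^{2/3}$. If $H<N$, then
$$\min\{T,N^{1/3}H^{2/3}\}\le\min\{T,N\}\le\min\{T,\sqrt{NT}\},$$
which is covered by (11). Finally, $H\ge\min\{D,T\}/5$ because $D\ge3$. Taking the largest of (11), (12) and (13) proves the theorem. $\square$
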